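\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\indicator}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Fourier Proof of\\ Private Aggregation in the Shuffled Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghazi, Pagh and Velingker showed that $n$ users with access to a shuffler can sum their inputs with differential privacy, using polylogarithmic communication and with an error that does not grow with $n$. Each user splits a noisy input into random additive shares, and the difficulty is to prove that the shuffled shares reveal little besides their sum. Known proofs either go through a chain of reductions to two users, or analyze a random graph or a random matrix.

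We give a direct proof. In the Fourier expansion of the distribution of the shares, the terms in which all users have the same frequency depend only on the sum. The shuffle turns every other term into an average of exponentially many orthonormal functions. A single half-page lemma thus handles all users, arbitrary inputs and any modulus, and both main theorems of Ghazi et al.\ follow from it. One more paragraph recovers the later result that a constant number of messages suffices.
\end{abstract}

\section{Introduction}

In the \emph{aggregation} problem, $n\ge 2$ users hold numbers $x_1,\dots,x_n\in[0,1]$ and a server wants to estimate $\sum_i x_i$. A protocol in the \emph{shuffled model}~\cite{bittau,cheu,erlingsson} has three parts. Every user runs the same randomized \emph{encoder}, which turns her input into $m$ messages. A \emph{shuffler} permutes the $nm$ messages uniformly at random. An \emph{analyzer} computes the estimate from the permuted list, which we call the \emph{view}. It is the view that must be differentially private.

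The first protocols~\cite{blanket,cheu} paid a factor $n^{\Omega(1)}$ in error or in communication. Ghazi, Pagh and Velingker~\cite{gpv}, and independently Balle, Bell, Gasc\'on and Nissim~\cite{bbgn-note}, removed this factor by shuffling additive shares, a method that goes back to Ishai, Kushilevitz, Ostrovsky and Sahai~\cite{ikos}. This paper gives a simpler proof that the method works.

\subsection{Our Results}

Logarithms are to base $2$ unless marked otherwise, and a logarithm inside $O(\cdot)$ is read as at least $1$. The main theorem concerns the usual notion of privacy, in which one user changes her input.

\begin{theorem}\label{thm:single}
For every $\delta\in(0,1)$ and $0<\eps<n/\delta$, aggregation in the shuffled model can be done with $(\eps,\delta)$-differential privacy under single-user changes and expected error $O(1/\eps)$, using $O(\log\frac{n}{\eps\delta})$ messages of $O(\log\frac n\delta)$ bits per user.
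\end{theorem}

This is Theorem~1 of~\cite{gpv}, over the whole range in which $\log\frac{n}{\eps\delta}$ is positive. As in~\cite{bbgn-note}, the error is smaller than in~\cite{gpv} by a factor $\sqrt{\log(1/\delta)}$. The second theorem lets all inputs change, provided that their discretized sum does not.

\begin{theorem}\label{thm:sum}
For every $\delta\in(0,1)$ and every integer $m\ge 8\log\frac n\delta$, aggregation in the shuffled model can be done with $(0,\delta)$-differential privacy under sum-preserving changes and worst-case error $2^{-m}$, using $m$ messages of $O(m)$ bits per user.
\end{theorem}

Theorem~2 of~\cite{gpv} asserts $(\eps,\delta)$-privacy for $m>10\log\frac{n}{\eps\delta}$. It follows from Theorem~\ref{thm:sum} whenever $\eps\le(n/\delta)^{1/5}$, in particular for all $\eps\le1$. We do not claim it for larger $\eps$. Some upper bound on $\eps$ is necessary, although none is stated in~\cite{gpv}.\footnote{At $\eps=n/\delta$ the hypothesis allows $m=1$. Let $n\ge4$, let inputs be discretized to multiples of $1/k$ with $k\ge2$, and put $c=\lfloor k/2\rfloor/k\ge1/3$. If the worst-case error is $1/2$, no message is possible on both inputs $0$ and $c$, since all users might send it. Then the view distinguishes $(0,2c,c,\dots,c)$ from $(c,\dots,c)$ with certainty.}

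Both theorems come from Lemma~\ref{lem:main}, whose proof uses orthogonality of characters, the Cauchy--Schwarz inequality and the binomial theorem. No result from the literature is assumed.

\subsection{Discussion of Related Work}

Every analysis of shuffled shares has to show that inputs with equal sums give nearly the same view. Figure~\ref{fig:comparison} lists the ways in which this has been done.

\paragraph{Proofs Through Two Users.}
Ghazi et al.~\cite{gpv} use Chebyshev's inequality to show that the shares of two users usually have evenly spread subset sums. They compute the probability of each such outcome with distinct shares, and then chain two-user comparisons together.

The simplest earlier proof that we know is that of Ishai et al.~\cite{ikos}, written out and applied to differential privacy in~\cite{bbgn-note}. It has four steps. Subset sums form a universal hash family. The leftover hash lemma then gives security for two users with \emph{random} inputs. An averaging argument passes to \emph{fixed} inputs, losing the square of the modulus. Finally, a hybrid argument passes from two users to $n$.

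Our proof also rests on a second moment, as the leftover hash lemma does. But we compute it directly for the two distributions that are to be compared, so there is no hash family, no two-user case, no averaging over inputs and no hybrid. Avoiding the losses of those steps is also what gives error $2^{-m}$ with exactly $m$ messages in Theorem~\ref{thm:sum}. (The parameters chosen in the proof in~\cite{gpv} give a constant rounding error.)

\paragraph{Proofs for Fewer Messages.}
For $\eps\le1$, just $O(1+\log(1/\delta)/\log n)$ messages suffice, which two-user arguments do not show. Balle et al.~\cite{bbgn-improved,bbgn-ccs} prove this by bounding the number of components of a random graph. Ghazi, Manurangsi, Pagh and Velingker~\cite{gmpv} prove it by bounding the rank deficit of a random matrix. Both arguments take several pages. Corollary~\ref{cor:few} obtains the same asymptotic bound in a paragraph, with worse constants than~\cite{bbgn-improved}. Protocols of other kinds achieve pure differential privacy~\cite{pure}, or close to one message per user in expectation~\cite{almost}.

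\begin{figure}[t]
\centering\small
\def\arraystretch{1.4}
\begin{tabular}{|l|c|c|p{5.3cm}|}
\hline
\textbf{Reference} & \textbf{Messages} & \textbf{Error} & \textbf{Why only the sum is revealed}\\
\hline\hline
Ghazi et al.~\cite{gpv} & $\log\frac{n}{\eps\delta}$ & $\frac1\eps\sqrt{\log\frac1\delta}$ & Smooth multisets, two-user likelihood ratios, chain of swaps\\
\hline
Balle et al.~\cite{bbgn-note}, via~\cite{ikos} & $\log\frac n\delta$ & $\frac1\eps$ & Universal hashing, leftover hash lemma, random to fixed inputs, hybrid\\
\hline
Balle et al.~\cite{bbgn-improved,bbgn-ccs} & $1+\frac{\log(1/\delta)}{\log n}$ & $\frac1\eps$ & Collision bound, random graph, random to fixed inputs\\
\hline
Ghazi et al.~\cite{gmpv} & $1+\frac{\log(1/\delta)}{\log n}$ & $\frac1\eps$ & Chebyshev's inequality, rank of a random matrix\\
\hline
This paper & $1+\frac{\log(1/\delta)}{\log n}$ & $\frac1\eps$ & One orthogonal expansion and a count\\
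\hline
\end{tabular}
\caption{Analyses of aggregation by shuffled shares, for single-user changes and $\eps\le1$. Messages are counted per user, and constant factors are omitted.}
\label{fig:comparison}
\end{figure}

\paragraph{What Is Borrowed.}
The protocol is not new. The splitting into shares is from~\cite{ikos,gpv}. The noise is that of Goryczka and Xiong~\cite{gx}, brought to the shuffled model in~\cite{bbgn-note}. Section~\ref{sec:single} follows the reduction in~\cite{bbgn-note}, except that we condition on the noisy sum, which avoids their factor $1+e^\eps$ in $\delta$. The idea of leaving one share per user unshuffled is from~\cite{bbgn-improved}, where it makes the inputs random; here it makes the terms of an expansion orthogonal. Bounding statistical distance by Cauchy--Schwarz and Parseval is the classical method of Diaconis and Shahshahani~\cite{ds}. Our contribution is its application to shuffled shares in Section~\ref{sec:common}, which we have not seen elsewhere.

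\subsection{The Protocol}

The encoder (Algorithm~\ref{alg:enc}) scales its input by an integer $k$, rounds it down and splits it into $m$ shares modulo $N$. For Theorem~\ref{thm:single} it first adds noise, using a distribution $\D$ defined in Section~\ref{sec:single}. For Theorem~\ref{thm:sum} there is no noise, that is, $\D$ is concentrated at $0$. The analyzer (Algorithm~\ref{alg:an}) adds up the messages and undoes the scaling. Its offset $n/2$ centers the rounding error: writing $s=\sum_i\lfloor kx_i\rfloor$, we have
\begin{equation}\label{eq:round}
\Big|\frac{s+n/2}{k}-\sum_i x_i\Big|\le\frac{n}{2k}.
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$x\in[0,1]$}
Draw $z,z'$ independently from $\D$\;
$a\leftarrow(\lfloor kx\rfloor+z-z')\bmod N$\;
\Return{a uniformly random $(y_1,\dots,y_m)\in\Z_N^m$ with sum $a$}
\caption{Encoder}\label{alg:enc}
\end{algorithm}

\begin{algorithm}[ht]
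\DontPrintSemicolon
\KwIn{$nm$ messages in $\Z_N$, where $N>nk$}
$T\leftarrow$ the sum of the messages in $\Z_N$\;
$\hat s\leftarrow$ an element of $\{0,\dots,nk\}$ nearest to $T$ on the cycle $\Z_N$\;
\Return{$(\hat s+n/2)/k$}
\caption{Analyzer}\label{alg:an}
\end{algorithm}

\paragraph{Privacy Intuition.}
A Fourier coefficient measures the bias of a linear combination of the messages. This bias is zero unless all shares of each user receive the same weight. One way to arrange that is to give every message the same weight, but then the combination sees only the total. Any other way requires guessing which messages belong together, and after the shuffle such a guess is exponentially unlikely to be right.

\section{Analysis}

\paragraph{Overview.}
Section~\ref{sec:common} shows that equal sums give close views. Theorem~\ref{thm:sum} is then a choice of parameters, and Theorem~\ref{thm:single} follows because the noise makes the sum itself private.

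\subsection{Preliminaries}

\paragraph{Notation.}
Let $N\ge2$ be any integer and let $\omega=e^{2\pi\sqrt{-1}/N}$. We work with functions on the set of $n\times m$ matrices over $\Z_N$. Densities, inner products and norms refer to the uniform probability measure on this set. The statistical distance between distributions with densities $f$ and $f'$ is thus $\Delta=\frac12\|f-f'\|_1$. It is the largest difference between the probabilities that they give to an event, and it cannot grow when the same randomized map is applied to both. For $z\in\Z_N$ we have
\begin{equation}\label{eq:char}
\sum_{t\in\Z_N}\omega^{tz}=N\cdot\indicator_{z=0}.
\end{equation}
Hence the \emph{characters} $\chi_w(y)=\omega^{\sum_{i,j}w_{ij}y_{ij}}$, one for each matrix $w$, are orthonormal. We also use that $\binom{2\ell}{\ell}\ge3^\ell$ for $\ell\ge5$. Indeed $252\ge243$, and the ratio of consecutive left-hand sides is $\frac{4\ell+2}{\ell+1}\ge3$.

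\paragraph{Differential Privacy.}
Inputs $x,x'\in[0,1]^n$ are related by a \emph{single-user change} if they differ in one coordinate. As in~\cite{gpv}, they are related by a \emph{sum-preserving change} if $\sum_i\lfloor kx_i\rfloor=\sum_i\lfloor kx_i'\rfloor$.

\begin{definition}
A protocol is \emph{$(\eps,\delta)$-differentially private} under a type of change if the views $W,W'$ on any two inputs so related satisfy $\Pr[W\in S]\le e^\eps\Pr[W'\in S]+\delta$ for every set $S$.
\end{definition}

\subsection{The Common Lemma}\label{sec:common}

For $a\in\Z_N^n$, let $V(a)$ be the view when each user $i$ splits $a_i$ into $m$ shares.

\begin{lemma}\label{lem:main}
If $m\ge6$ and $a,a'\in\Z_N^n$ have the same sum, then
\[
\Delta\big(V(a),V(a')\big)^2\le\frac{6n(N-1)}{3^m}.
\]
\end{lemma}

\begin{proof}
Write the shares of user $i$ in row $i$ of a matrix $y$. By~\eqref{eq:char}, the density of $y$ is
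\[
\prod_{i=1}^n N\cdot\indicator_{y_{i1}+\dots+y_{im}=a_i}
=\sum_{u\in\Z_N^n}\omega^{-u\cdot a}\,\chi_{[u]}(y),
\]
where $[u]$ is the matrix whose $m$ columns all equal $u$. Keep the first column in place and shuffle all other entries. It suffices to bound the distance after this partial shuffle, since a full shuffle can be applied afterwards. The density becomes
\[
f_a=\sum_{u\in\Z_N^n}\omega^{-u\cdot a}\,g_u,
\]
where $g_u$ is the average of $\chi_w$ over the distinct matrices $w$ into which the partial shuffle can turn $[u]$. Let $B(u)$ be the number of these matrices, so that $\|g_u\|_2^2=1/B(u)$. They all have first column $u$, so the functions $g_u$ are orthogonal.

If $u$ is a constant vector then $u\cdot a=u\cdot a'$, and its term cancels in $f_a-f_{a'}$. Both densities are supported on the matrices with total $\sum_i a_i$, a set of measure $1/N$. Cauchy--Schwarz and orthogonality therefore give
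\begin{equation}\label{eq:key}
\Delta^2\le\frac14\|f_a-f_{a'}\|_1^2\le\frac1{4N}\|f_a-f_{a'}\|_2^2
\le\frac1N\sum_{u\text{ not constant}}\frac1{B(u)}.
\end{equation}

Suppose that $d\ge1$ entries of $u$ differ from a most frequent value. To order the movable entries of $[u]$, start with the copies of that value and interleave the other values one at a time. A value with $\ell$ copies, where $\ell\ge m-1\ge5$, goes into a sequence of length at least $\ell$, in at least $\binom{2\ell}{\ell}\ge3^\ell$ ways. These numbers $\ell$ add up to $(m-1)d$, so $B(u)\ge3^{(m-1)d}$. At most $N\binom nd(N-1)^d$ vectors $u$ have a given $d$. With $\rho=(N-1)/3^{m-1}$, we conclude that
\[
\Delta^2\le\sum_{d\ge1}\binom nd\rho^d=(1+\rho)^n-1\le e^{n\rho}-1.
\]
This gives the claimed bound $2n\rho$ if $n\rho\le1$, and otherwise the claim is trivial.
\end{proof}

Counting differently in~\eqref{eq:key} shows that large crowds need fewer messages. Neither theorem depends on this.

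\begin{corollary}\label{cor:few}
Under the same assumptions, $\Delta(V(a),V(a'))^2\le2Nn^{2-m/2}$.
\end{corollary}

\begin{proof}
Group the vectors $u$ by their multiset of entries. If a multiset has $A$ orderings, then permuting within columns shows that $B(u)\ge A^{m-1}$ for each of them. The group thus contributes at most $A^{2-m}$ to the sum in~\eqref{eq:key}. If the multiset has $r+1$ distinct values, repeated use of $b!\,c!\le(b+c-1)!$ for $b,c\ge1$ gives $A\ge n!/(n-r)!$, which is at least $(n!)^{r/n}\ge n^{r/2}$. There are $\binom N{r+1}\binom{n-1}r\le N(nN)^r$ such multisets. Hence $\Delta^2\le\sum_{r\ge1}\theta^r$ with $\theta=Nn^{2-m/2}$. This is at most $2\theta$ if $\theta\le1/2$, and otherwise the claim is trivial.
\end{proof}

\subsection{Privacy under Sum-Preserving Changes}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Use no noise, and set $k=n2^{m-1}$ and $N=nk+1$. Since $m>8\log n\ge8$, Lemma~\ref{lem:main} applies and messages have $O(m)$ bits. The analyzer finds $\hat s=s$, so by~\eqref{eq:round} its error is at most $2^{-m}$. The views before and after a sum-preserving change satisfy
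\[
\Delta^2\le3n^3(2/3)^m\le3n^3(\delta/n)^{4.6}\le\delta^2,
\]
because $(3/2)^8>2^{4.6}$ and $n^{1.6}\ge2^{1.6}>3$.
\end{proof}

\subsection{Privacy under Single-User Changes}\label{sec:single}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Set
\[
k=\lceil\eps n\rceil,\qquad N=2nk,\qquad p=e^{-\eps/k},\qquad
m=\max\{6,\lceil\log_3(6nN/\delta^2)\rceil\}.
\]
By Lemma~\ref{lem:main}, $\Delta(V(a),V(a'))\le\delta$ whenever $a$ and $a'$ have the same sum.

\emph{Noise.} The power series of $\big(\frac{1-p}{1-pX}\big)^{1/n}$ in $X$ has nonnegative coefficients with sum $1$. Let $\D$ be the distribution that they define. Taking the $n$th power shows that a sum of $n$ independent samples from $\D$ is geometric. The total noise $Z$ is thus the difference of two independent geometric variables, so
\[
\Pr[Z=z]=\frac{1-p}{1+p}\,p^{|z|}\quad(z\in\Z),\qquad
\E|Z|=\frac{2p}{1-p^2}=\frac1{\sinh(\eps/k)}\le\frac k\eps.
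\]

\emph{Privacy.} Let $W,W'$ be the views before and after a single-user change, and let $T,T'\in\Z_N$ be their totals. We have $T=(s+Z)\bmod N$, and the change moves $s$ by at most $k$. Hence $\Pr[T=t]\le e^\eps\Pr[T'=t]$ for all $t$. The distributions of $W$ given $T=t$ and of $W'$ given $T'=t$ are both mixtures of views $V(a)$ with $\sum_ia_i=t$, so they are within distance $\delta$. For every set $S$,
\[
\Pr[W\in S]\le\sum_t\Pr[T=t]\big(\Pr[W'\in S\mid T'=t]+\delta\big)
\le e^\eps\Pr[W'\in S]+\delta.
\]

\emph{Error.} On the cycle $\Z_N$, the point $s$ is within distance $|Z|$ of $T$, and therefore so is $\hat s$. Both $s$ and $\hat s$ lie in $[0,N/2]$, so $|\hat s-s|$ equals their distance on the cycle, which is at most $2|Z|$. By~\eqref{eq:round}, the expected error is at most $2\E|Z|/k+n/(2k)<3/\eps$.

\emph{Communication.} Everything so far holds for all $\eps>0$. For $\eps<n/\delta$, both $m$ and $\log N$ are $O(\log\frac n\delta)$. This proves the theorem for $\eps\le\sqrt{n/\delta}$, where $\log\frac n\delta\le2\log\frac n{\eps\delta}$.

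In the extreme case $\eps>\sqrt{n/\delta}$, one message of ordinary randomized response suffices. Each user sends an element of $\{0,\dots,k\}$, choosing $\lfloor kx_i\rfloor$ with weight $e^\eps$ and every other value with weight $1$. This is $(\eps,0)$-private. Since $n<\eps^2$, the sum of the messages divided by $k$ has expected error at most $n/k+nke^{-\eps}\le1/\eps+2\eps^5e^{-\eps}=O(1/\eps)$.
\end{proof}

With Corollary~\ref{cor:few} in place of Lemma~\ref{lem:main}, the same proof works with $m=4+\lceil2\log_n(2N/\delta^2)\rceil$. For $\eps\le1$ we have $N\le2n^2$, which gives $O(1+\log(1/\delta)/\log n)$ messages of $O(\log n)$ bits, as listed in Figure~\ref{fig:comparison}.

\subsection{Resilience Against Collusion}

The robustness observed in~\cite{gpv} also follows. Suppose that some users disclose their inputs and randomness to the server. These are independent of the honest users' messages, so it is enough to consider the shuffled messages of the $h$ honest users. Lemma~\ref{lem:main} applies with $h$ in place of $n$ (trivially so if $h=1$), and its bound only improves. Hence Theorem~\ref{thm:sum} holds against any coalition, for changes of the honest inputs that preserve their discretized sum.

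For Theorem~\ref{thm:single}, suppose that $h\ge n/10$, and replace the exponent $1/n$ in the definition of $\D$ by $10/n$. The honest users' exponents add up to at least $1$, so their total noise is distributed as $Z$ plus an independent variable. The privacy argument is then unchanged. The noise of all users is a sum of ten copies of $Z$, so the expected error remains $O(1/\eps)$.

\section{Conclusion and Open Problems}

The privacy of shuffled shares reduces, through~\eqref{eq:key}, to counting the rearrangements of a matrix with equal columns. That inequality holds for a uniformly random element of any group of permutations that fixes the positions in the first column, with $B(u)$ the size of the orbit of $[u]$. It would be interesting to find an equally short argument for the imperfect shufflers of~\cite{imperfect}, whose permutations are not uniform. Also, a second moment says nothing about the rarest views, so the method does not give $\delta=0$. We do not know a comparably simple analysis of a protocol with pure differential privacy and polylogarithmic communication.

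\end{document}
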